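# LLMs Judging LLMs: Generic Low-Order Bias Makes Rankings Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) are often ranked by other LLMs without gold-standard scores. The usual justifications assume that judges err independently or treat all candidates alike (*constancy*). On scales with $M\ge3$ levels, constancy alone is known to be insufficient. We show that generic *violations* of constancy supply the missing information.

We allow arbitrary dependence among judges at each true score, and a separate confusion matrix for every judge–candidate pair. We assume that all verdict patterns are possible, that odds ratios between judges at a given true score do not change with the candidate, and that one judge orders the levels correctly. For almost every choice of confusion matrices and true score distributions, the latter are then identifiable from three judges (four if $M=2$) and sufficiently many candidates. No smaller jury suffices. For almost every dependence structure, six judges and $M+2$ candidates are enough, while $M$ candidates are not enough with any jury. With $O(r)$ judges, interactions among up to $r$ judges may also change with the candidate.

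Finally, for large leaderboards with generic bias bounded by a known small $\omega$, order $\omega^{-4}$ questions suffice to recover the ranking. For $M\ge3$ this order cannot be improved.

## 1 INTRODUCTION

Free-form answers are expensive to grade, so many benchmarks delegate grading to a jury of LLMs (Zheng et al., 2023). We call the graders *judges* and the graded models *candidates*. Judges make correlated errors (Kim et al., 2025) and favor some candidates, including themselves (Panickssery et al., 2024). These two behaviors violate the two assumptions, independence and constancy, on which evaluation without a gold standard has traditionally rested (Hui and Walter, 1980).

Vossler et al. (2026) asked what constancy achieves by itself. They represented a judge by the vertices of a simplex and a candidate by a point inside it. Under constancy and a monotonicity condition, two-level scores identify the ranking, but scores with three or more levels do not. Their Bayesian method treats departures from constancy as a further source of uncertainty.

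Two questions remain. (i) Can multi-level rankings be identified when judges are both dependent and biased? (ii) If so, how much data does this take?

Our starting point is that the impossibility under constancy comes from *flatness*. All candidates lie in one affine subspace, and nothing in that subspace marks the vertices. Bias moves the vertices from candidate to candidate, so the candidates fill a curved set. We prove that its curvature determines the vertices (Theorem 1).

We apply this principle to juries with unrestricted dependence, assuming that only interactions among at most $r$ judges change with the candidate. For $r=1$, every individual confusion matrix is free. Given a condition that fixes the order of the levels, almost every such configuration is identifiable from three judges (four if $M=2$) and a large enough leaderboard (Theorem 2). These jury sizes are optimal (Theorem 3). As generic bias of known size $\omega$ shrinks, the number of questions needed on a large multi-level leaderboard grows as $\omega^{-4}$ in the worst case (Theorem 4). The impossibility under constancy is the endpoint of this rate.

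## 2 RELATED WORK

**Independent judges.** Conditional independence identifies latent class models through tensor decomposition (Kruskal, 1977; Dawid and Skene, 1979; Allman et al., 2009). Egami and Shin (2026) allow error rates to vary across texts, provided that judges are independent given observed features. Other work permits dependence within blocks (Bowers and Culpepper, 2022; Lee and Gu, 2026) or aggregates votes through an Ising model (Balasubramanian et al., 2026). We impose no structure on the dependence at any true score.

**Constant judges.** If populations share their components and differ only in their weights, the mixture is in general only partially identified (Henry et al., 2014). Point identification follows from anchor regions (Roberts et al., 2022) or from an independent pair of coordinates in each component (Kanamori et al., 2026). In our setting no two candidates need share a component.

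**Identification from variation.** Kitamura and Laage (2018) identify mixtures whose components have unknown shapes and are shifted by an observed covariate. This is the closest idea to ours that we know. A related principle drives nonlinear ICA (Hyvärinen et al., 2019), and Shin and Sala (2026) calibrate LLM judges using counterfactual perturbations. Maity et al. (2023) use class-specific exponential tilts, as we do, but start from a labeled population. Here the outcome is discrete, the variation is unobserved, and no population is labeled.

**Geometric tools.** Our proofs build on Terracini's lemma and tangential contact loci, which are standard for decompositions along a *known* variety (Chiantini and Ciliberto, 2002; Chiantini and Ottaviani, 2012). We recover unknown surfaces through their focal behavior (Fischer and Piontkowski, 2001). Degenerating to disjoint Hamming balls follows Draisma (2008) and Montúfar and Morton (2017). Removing one dimension per generic observation follows Sontag (2002).

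## 3 A GEOMETRIC PERSPECTIVE

A jury of $J$ judges scores the answers of $K\ge2$ candidates on a scale with $M\ge2$ levels. Each answer has an unobserved true score and receives a verdict vector $y\in\mathcal Y=\{1,\dots,M\}^J$. We keep the whole vector, including self-judgments.

Candidate $k$ attains true score $m$ with probability $\pi_{k,m}>0$. Its verdicts then have distribution $\theta_{m,k}$, which we assume is positive on $\mathcal Y$. With unlimited questions we observe

$$\gamma_k=\sum_{m=1}^M\pi_{k,m}\,\theta_{m,k},\qquad k=1,\dots,K.$$

The target is the ranking by $\mu_k=\sum_m m\,\pi_{k,m}$. We call $(\pi,\theta)$ a *configuration*. A *rival* is another configuration that satisfies the same assumptions and yields the same $\gamma_1,\dots,\gamma_K$. A configuration is *identifiable* if it has no rival.

As in Vossler et al. (2026), $\gamma_k$ has barycentric coordinates $\pi_k$ in the simplex with vertices $\theta_{1,k},\dots,\theta_{M,k}$. Four observations explain our results.

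**1. Constancy makes the leaderboard flat.** If the vertices do not depend on $k$, all candidates lie in a single simplex. Many other simplices in the same affine hull also enclose them.

**2. Bias moves each vertex along a surface.** Suppose vertex $m$ is, up to scale, $\psi_m(s_m)$. Here $\psi_m:\mathcal S\to\mathbb R^N$ is real analytic, and the bias $s_m$ ranges over a connected open set $\mathcal S\subseteq\mathbb R^d$ with $d\ge1$. Let $T_m$ be the span of $\psi_m(s_m)$ and its first derivatives, and let $T=\sum_mT_m$. We call the surfaces *curved* if, at some $(s_1,\dots,s_M)$:

- **(C1)** $\dim T=M(d+1)$.
- **(C2)** For every $m$ and every nonzero $u\in\mathbb R^d$, some second derivative $\partial_u\partial_v\psi_m(s_m)$ lies outside $T$.

**3. Curvature reveals each candidate's simplex.** The set of possible candidate points has tangent space $T$. This space stays fixed when the weights change, and by (C2) it turns whenever a vertex moves. The directions in which it stays fixed therefore determine the span of the simplex.

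**4. The motion of the simplex reveals its vertices.** When one vertex moves, the opposite face stays in place and acts as a hinge. By (C1), the faces are the only hinges.

**Theorem 1.** *Let $\psi_1,\dots,\psi_M$ be curved, and let $\psi'_1,\dots,\psi'_M:\mathcal S\to\mathbb R^N$ be any real analytic maps. For almost every $(c,s)\in\mathbb R^M\times\mathcal S^M$, every solution $(c',s')\in\mathbb R^M\times\mathcal S^M$ of*

$$\sum_m c_m\psi_m(s_m)=\sum_m c'_m\psi'_m(s'_m)$$

*has the same summands on both sides, up to order.*

The theorem assumes no functional form for the bias. Its exceptional set depends on the competing surfaces, however, so several candidates are needed to exclude all competitors at once.

## 4 THEORETICAL LIMITS OF RANKING IDENTIFIABILITY

Let $\mathcal P_r$ be the span of the functions on $\mathcal Y$ that depend on at most $r$ judges. Let $\mathcal P_r^0$ contain those members of $\mathcal P_r$ that vanish at $\mathbf 1=(1,\dots,1)$.

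**Assumption 1 (Order-$r$ Constancy).** *There are positive functions $G_1,\dots,G_M$ on $\mathcal Y$ and biases $p_{m,k}\in\mathcal P_r^0$ such that*

$$\theta_{m,k}(y)\propto G_m(y)\exp\{p_{m,k}(y)\}.$$

The functions $G_m$ are unknown, unrestricted and unrelated to one another.

- For $r=0$, this is constancy of the jury as a whole.
- For $r=1$, it says that at each true score, the odds ratios between two judges given the other verdicts are the same for all candidates. Thus $G_m$ is a discrete copula (Geenens, 2020). For any $G_m$, the bias $p_{m,k}$ corresponds smoothly and bijectively to the $J$ positive marginals of $\theta_{m,k}$ (Brown, 1986, Theorem 3.6). Every judge may therefore have any positive confusion matrix for every candidate. Conditional independence is the case $G_m\equiv1$.
- For $r=2$, all pairwise interactions may also change with the candidate.

To name the levels, we use a version of the monotonicity condition of Vossler et al. (2026) for a single judge.

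**Assumption 2 (Orientation).** *For each candidate, the probability that judge 1 assigns the lowest score is strictly decreasing in the true score.*

Throughout, "almost every" refers to Lebesgue measure on the parameters satisfying Assumption 2. For $r=1$, "almost every $p$" means almost every collection of confusion matrices.

### 4.1 Sufficient conditions

Define

$$d=\sum_{i=1}^r\binom Ji(M-1)^i,\qquad D=M(M^J-d-1),\qquad J^*=\begin{cases}2r+1,&M\ge3,\\ 2r+2,&M=2.\end{cases}$$

Each vertex moves on a surface of dimension $d$, and $D$ parameters are shared across candidates. We show that these surfaces are curved for *every* $G$ once $J\ge J^*$. Each generic candidate then removes at least one dimension from the set of competing explanations.

**Theorem 2.** *Let $r\ge1$ and impose Assumptions 1 and 2. The configuration, and hence the ranking, is identifiable in each of the following cases.*

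*(i) $J\ge J^*$ and $K>D$, for every $G$ and almost every $(\pi,p)$.*

*(ii) $J\ge4r+2$ and $K\ge M+2$, for almost every $(G,\pi,p)$.*

Rivals may have any $G$ and any biases, and need not be generic. For a three-level scale with $r=1$, part (i) requires three judges and 61 candidates. Part (ii) requires six judges and five candidates.

### 4.2 Necessary conditions

If the jury or the leaderboard is too small, the model can absorb every small change in the data. It then cannot locate the vertices.

**Theorem 3.** *Let $r\ge1$ and impose Assumptions 1 and 2. Suppose that $K\le M$ or that $J-\lceil J/M\rceil\le r$. Then there is a nonempty open set of configurations, each of which has a rival that reverses candidates 1 and 2.*

The jury size $J^*$ is therefore optimal when $r=1$, for every $M$. It is also optimal when $M=2$, for every $r$. The number of candidates in Theorem 2(ii) is within one of optimal.

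Under constancy, two-level scoring is the easy case. Here it is the case that needs an extra judge.

### 4.3 Self-preference can be informative

The following example needs no genericity. Take three judges and $M$ *neutral* candidates, meaning that $\theta_{m,k}=\theta_m$ for $k=1,\dots,M$. Add a candidate $0$ from the model family of judges 1 and 2, whose leniency toward it depends on the true score:

$$\theta_{m,0}(y)\propto\theta_m(y)\exp(\beta_my_1+\beta'_my_2).$$

**Proposition 1.** *Suppose that the neutral candidates have linearly independent $\pi_k$, and that for each $(y_1,y_2)$ the $M$ vectors $\theta_m(y_1,y_2,\cdot)$ are linearly independent. Suppose also that the $\beta_m$ are distinct and that the $\beta'_m$ are distinct. Then the configuration is identifiable among all configurations of this form that satisfy Assumption 2.*

Self-judgments are usually discarded. In this example they are what locates the vertices.

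## 5 THE COST OF NEAR-CONSTANCY

We now ask how much bias is enough. To first order, a small bias moves a candidate within the tangent space $T$, and every competing simplex in the same affine hull has that same tangent space. The vertices become visible only at second order.

Let $\mathcal C(\omega)$ be the class of configurations that satisfy Assumption 2 and have

$$\theta_{m,k}\propto\theta_m\exp(\omega p_{m,k}),\qquad p_{m,k}\in\mathcal P_r^0,\quad\|p_{m,k}\|_\infty\le1,$$

for some positive probability vectors $\theta_m$. A *direction* is a triple $\xi=(\theta,\pi,p)$ in which $\|p_{m,k}\|_\infty<1$ and the $\theta_m$ are strictly ordered as in Assumption 2. It defines a configuration $\xi_\omega\in\mathcal C(\omega)$ for all small $\omega$.

Given $n$ independent questions, the *minimum-distance estimator* selects a configuration in $\mathcal C(\omega)$ whose $\gamma_k$ are closest in sup norm to the empirical distributions, up to a tolerance $n^{-1/2}$. It uses the bound $\omega$ but no labels.

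**Theorem 4.** *Let $r\ge1$, $J\ge J^*$ and $K>M^{J+1}$.*

*(i) For almost every $\theta$, and then almost every $(\pi,p)$, there are $C,\omega_0>0$ with the following property. For $0<\omega<\omega_0$ and $0<\alpha<1$, the minimum-distance estimator recovers the ranking of $\xi_\omega$ with probability at least $1-\alpha$ whenever*

$$n\ge C\,\omega^{-4}\log(2KM^J/\alpha).$$

*(ii) Let $M\ge3$, and let verdicts be independent across candidates. For every $\xi$ in a nonempty open set of directions there is $c>0$ such that, for all small $\omega$, some configuration in $\mathcal C(\omega)$ has the opposite order of candidates 1 and 2 from $\xi_\omega$. If $n<c\,\omega^{-4}$, no procedure orders them correctly with probability at least $2/3$ under both configurations.*

Generic bias thus turns uncertainty that no amount of data can remove into sampling uncertainty. Halving the bias can multiply the required number of questions by about sixteen.

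## 6 DISCUSSION

For multi-level rankings, the obstacle identified by Vossler et al. (2026) is specific to biases that carry no information about the vertices. Within order-$r$ constancy, such biases form a null set once the jury and the leaderboard are large enough. Neither independent judges nor any accuracy condition beyond orientation is then needed.

The null set cannot be dropped. It contains exact constancy, and the proof of Theorem 3 gives further examples in which the bias does not depend on the true score. Assumption 1 is also substantive. No label-free analysis can exclude a jury that consistently measures some other $M$-level quantity.

Several questions remain open. With $M+1$ candidates and $J\ge4r+2$, our proof shows that generically there are only finitely many rivals, but not that there are none. We do not know the optimal jury size when $r\ge2$ and $M\ge3$. The leaderboard sizes in Theorems 2(i) and 4 are probably far from optimal. We give no efficient algorithm for the general model, and we have not tested Assumption 1 on real juries.

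## References

- Allman, Matias and Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Balasubramanian, Podkopaev and Kasiviswanathan (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.
- Bochnak, Coste and Roy (1998). *Real Algebraic Geometry.* Springer.
- Bowers and Culpepper (2022). Dependent latent class models. arXiv:2205.08677.
- Brown (1986). *Fundamentals of Statistical Exponential Families.* IMS.
- Chiantini and Ciliberto (2002). Weakly defective varieties. *Trans. AMS* 354.
- Chiantini and Ottaviani (2012). On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33.
- Dawid and Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Statist.* 28.
- Draisma (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212.
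- Egami and Shin (2026). Debiased inference for AI-generated data without gold-standard labels. arXiv:2608.18294.
- Federer (1969). *Geometric Measure Theory.* Springer.
- Fischer and Piontkowski (2001). *Ruled Varieties.* Vieweg.
- Geenens (2020). Copula modeling for discrete random vectors. *Dependence Modeling* 8.
- Henry, Kitamura and Salanié (2014). Partial identification of finite mixtures in econometric models. *Quant. Econ.* 5.
- Hui and Walter (1980). Estimating the error rates of diagnostic tests. *Biometrics* 36.
- Hyvärinen, Sasaki and Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS.*
- Kanamori, Hirose and Yamamoto (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.
- Kim, Garg, Peng and Garg (2025). Correlated errors in large language models. *ICML.*
- Kitamura and Laage (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
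- Kruskal (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.
- Lee and Gu (2026). Beyond local independence: high-dimensional latent class graphical models with shared block structure. arXiv:2606.29631.
- Maity, Yurochkin, Banerjee and Sun (2023). Understanding new tasks through the lens of training data via exponential tilting. *ICLR.*
- Montúfar and Morton (2017). Dimension of marginals of Kronecker product models. *SIAM J. Appl. Algebra Geom.* 1.
- Panickssery, Bowman and Feng (2024). LLM evaluators recognize and favor their own generations. *NeurIPS.*
- Roberts, Mani, Garg and Lipton (2022). Unsupervised learning under latent label shift. *NeurIPS.*
- Shin and Sala (2026). VoirDire: counterfactual calibration for reliable LLM-as-a-judge aggregation. arXiv:2611.00491.
- Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
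- Vossler, Xia, Mai, Subbaswamy and Feng (2026). LLMs judging LLMs: a simplex perspective. *AISTATS*; arXiv:2505.21972.
- Zheng et al. (2023). Judging LLM-as-a-judge with MT-Bench and Chatbot Arena. *NeurIPS.*

# Supplementary Materials

## A PROOFS

We use three standard facts.

**(F1)** A real analytic function on a connected open set vanishes either identically or on a null set.

**(F2)** A smooth map from an open subset of $\mathbb R^\nu$ sends the points where its differential has rank below $\nu$ into a set of zero $\nu$-dimensional Hausdorff measure. This follows from the area formula (Federer, 1969, §3.2).

**(F3)** Images of semialgebraic sets under polynomial maps are semialgebraic and have no larger dimension. If such a map has image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$. A semialgebraic subset of $\mathbb R^\nu$ is null exactly when its dimension is below $\nu$, and it is finite if it is discrete (Bochnak et al., 1998).

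### A.1 Proof for Theorem 1

Put $\nu=M(d+1)$. Fix $m$, and consider the homogeneous linear system that expresses $\partial_u\partial_i\psi_m(s_m)$, for $i=1,\dots,d$, as combinations of the $\nu$ vectors spanning $T$. The unknowns are $u$ and the coefficients of these combinations. The system has only the zero solution exactly when (C1) holds and (C2) holds for this $m$.

By (F1) applied to its minors, this happens either nowhere or on an open set of full measure. So curved surfaces satisfy (C1) and (C2) almost everywhere, and different values of $m$ may be checked at different points.

**Step 1: reduction to a smooth correspondence.** Write $z=(c,s)$, $x_m=c_m\psi_m(s_m)$ and $\Sigma(z)=\sum_mx_m$. Use primes for the competing surfaces.

Up to a null set, the domain is covered by countably many open sets $U$ on which all $c_m\ne0$, conditions (C1) and (C2) hold, and $\Sigma$ is an embedding. Fix such a $U$. By (F2), only a null set of $z\in U$ satisfies $\Sigma(z)=\Sigma'(z')$ for some $z'$ at which $d\Sigma'$ has rank below $\nu$.

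The remaining $z'$ are covered by countably many open sets $U'$ that $\Sigma'$ embeds as analytic submanifolds. Fix such a $U'$ and let

$$E=\{z\in U:\Sigma(z)\in\Sigma'(U')\}.$$

Near each of its points, $E$ is the common zero set of finitely many analytic functions. By (F1), almost every point of $E$ is interior, so it suffices to treat the interior of $E$.

There, $\Sigma'(z')=\Sigma(z)$ defines a smooth map $z\mapsto z'\in U'$. Both $d\Sigma$ and $d\Sigma'$ have rank $\nu$. Hence this map is a local diffeomorphism, all $c'_l$ are nonzero, and

$$T=\bigoplus_mT_m=\bigoplus_lT'_l.\tag{1}$$

**Step 2: the two simplices have the same span.** Let $V=\operatorname{span}(x_1,\dots,x_M)$. Vary $c'_l$ alone, and follow the corresponding curve $z$. The right side of (1) stays fixed, so $T$ stays fixed.

Differentiating $\partial_v\psi_m(s_m)\in T$ along the curve gives $\partial_{\dot s_m}\partial_v\psi_m(s_m)\in T$ for every $v$. By (C2), $\dot s_m=0$ for all $m$. The velocity of $\Sigma$ therefore lies in $V$, and this velocity is $\psi'_l(s'_l)$.

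So each $x'_l$ lies in $V$. The $x'_l$ are independent by (1). Hence

$$x'_l=\sum_mA_{lm}x_m$$

for an invertible matrix $A$ that depends smoothly on $z$.

**Step 3: they have the same vertices.** Now vary $s_m$ alone, in a nonzero direction. Then $\dot x_m\notin V$ by (C1), and

$$\dot x'_l\equiv A_{lm}\dot x_m\pmod V,\qquad \dot x'_l\in T'_l.$$

Thus $A_{lm}\ne0$ implies $\dot x_m\in T'_l+V$. By (1) and $V=\bigoplus_l\mathbb Rx'_l$, we have $(T'_l+V)\cap(T'_i+V)=V$ whenever $l\ne i$. So each column of $A$ has at most one nonzero entry.

The columns of $A$ sum to one because $\sum_lx'_l=\sum_mx_m$. Since $A$ is invertible, it is a permutation matrix. ∎

### A.2 Three lemmas

The first lemma excludes a whole family of competing surfaces at once. Suppose $\mathcal S$ is semialgebraic and the $\psi_m$ are polynomial and curved. Let $\psi'_m(s;\eta)$ be polynomial in $s$ and $\eta\in\mathbb R^{L}$. Call $z=(c,s)$ *ambiguous for $\eta$* if $\Sigma(z)$ has a decomposition along the surfaces $\psi'_m(\cdot\,;\eta)$ whose summands are not a reordering of $x_1,\dots,x_M$.

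**Lemma 1.** *If $K>L$, then almost every $(z_1,\dots,z_K)$ has the following property: for every $\eta$, at least one $z_k$ is not ambiguous for $\eta$.*

*Proof.* Ambiguity is a semialgebraic condition on $(\eta,z)$. For each $\eta$, Theorem 1 shows that the ambiguous set is null, so its dimension is at most $\nu-1$. The tuples $(\eta,z_1,\dots,z_K)$ in which every $z_k$ is ambiguous thus form a set of dimension at most $L+K(\nu-1)<K\nu$. Its projection to $(z_1,\dots,z_K)$ is null. ∎

Let $\rho$ denote Hamming distance on $\mathcal Y$, and let $B(o)=\{y:\rho(y,o)\le r\}$. For $w\in B(o)$, define

$$\phi_w(y)=\prod_{j:\,w_j\ne o_j}\mathbb 1\{y_j=w_j\}.$$

**Lemma 2.** *The $\phi_w$ form a basis of $\mathcal P_r$, and restriction from $\mathcal P_r$ to functions on $B(o)$ is bijective. For any positive $F$, the space $F\epsilon^{\rho(\cdot,o)}\mathcal P_r$ has a basis that converges, as $\epsilon\downarrow0$, to the point masses on $B(o)$.*

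*Proof.* The constant function and the indicators of the letters other than $o_j$ span all functions of $y_j$. Hence the $\phi_w$ span $\mathcal P_r$.

We have $\phi_w(w)=1$, and $\phi_w(y)\ne0$ with $y\ne w$ implies $\rho(y,o)>\rho(w,o)$. The restrictions to $B(o)$ thus form a unitriangular matrix, which proves the first claim. For the same reason, $F\epsilon^{\rho(\cdot,o)-\rho(w,o)}\phi_w/F(w)$ converges to the point mass at $w$. ∎

**Coordinates.** Take $o=\mathbf1$. By Lemma 2, we may absorb a factor from $\exp\mathcal P_r$ into the biases so that $G_m=1$ on $B(\mathbf1)$. Then $G$ is a point of $\mathbb R_{>0}^D$. Put $x_{m,k}=\pi_{k,m}\theta_{m,k}$. Assumption 1 becomes

$$x_{m,k}=c_{k,m}\psi_m(s_{m,k}),\qquad \psi_m(s)=G_m\prod_{w\in B(\mathbf1)\setminus\{\mathbf1\}}s_w^{\phi_w},\qquad s\in\mathbb R_{>0}^d.\tag{2}$$

These maps are polynomial in $(s,G)$, and $x_{m,k}$ determines $G_m$, $c_{k,m}$ and $s_{m,k}$.

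Multiplying all weights of one candidate by a common positive constant does not affect ambiguity or identifiability. We may therefore drop the constraint that $\gamma_k$ sums to one. Null sets in $z_k=(c_k,s_k)$ then correspond to null sets in $(\pi_k,p_{\cdot,k})$.

For these surfaces, $T_m=x_m\mathcal P_r$. Modulo $T_m$, the second derivatives are multiples of $x_mqf$ with $q,f\in\mathcal P_r^0$. So (C1) and (C2) read:

$$T=\textstyle\sum_lx_l\mathcal P_r\ \text{ is direct, and for each } m \text{ no nonzero } q\in\mathcal P_r^0\text{ has }x_mq\,\mathcal P_r\subseteq T.\tag{3}$$

**Lemma 3.** *If $r\ge1$ and $J\ge J^*$, the surfaces (2) are curved for every $G$.*

*Proof.* Fix $m$. Take $x_m=G_m$, and take $x_l=G_l\epsilon^{\rho(\cdot,l\mathbf1)}$ for $l\ne m$. The balls $B(l\mathbf1)$, $l=1,\dots,M$, are disjoint because $J\ge2r+1$.

Write the linear system from Section A.1 using the bases of Lemma 2 for $l\ne m$. Having only the zero solution is an open condition, so it suffices to check the limit $\epsilon\downarrow0$. In that limit, each $x_l\mathcal P_r$ with $l\ne m$ is replaced by the functions supported on $B(l\mathbf1)$. Let

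$$\Omega=\mathcal Y\setminus\bigcup_{l\ne m}B(l\mathbf1)\supseteq B(m\mathbf1).$$

The limiting sum is direct, since a member of $\mathcal P_r$ that vanishes on $B(m\mathbf1)$ is zero. It remains to show that $q\in\mathcal P_r$ is constant if, for every $f\in\mathcal P_r$, the product $qf$ agrees on $\Omega$ with a member of $\mathcal P_r$.

Take $w\in B(m\mathbf1)$. Change some of its coordinates equal to $m$ to obtain a word $v$ with exactly $r+1$ coordinates different from $m$. At least one coordinate is changed. So if $J=2r+1$, in which case $M\ge3$, we can arrange that these $r+1$ letters are not all equal.

Let $Q$ be the $(r+1)$-dimensional cube of words obtained from $v$ by resetting any subset of those coordinates to $m$. It contains $w$ and $m\mathbf1$. A letter $l\ne m$ occurs in a word of $Q$ at most $r+1$ times, and at most $r$ times when $J=2r+1$. In both cases the word has distance at least $r+1$ from $l\mathbf1$. Hence $Q\subseteq\Omega$.

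Every member of $\mathcal P_r$ has alternating sum zero over $Q$, so every $qf$ does too. An edge of $Q$ is specified by $r$ coordinates, so its indicator is the restriction of some $f\in\mathcal P_r$. With this $f$, the alternating sum shows that $q$ takes the same value at both ends of the edge.

Thus $q$ is constant on $Q$, and $q(w)=q(m\mathbf1)$. So $q$ is constant on $B(m\mathbf1)$, and hence everywhere by Lemma 2. ∎

### A.3 Proof for Theorem 2

**Part (i).** Fix $G$. By Lemma 3, Lemma 1 applies with $\eta=G'$ and $L=D$. Discard its null set. Also discard the null set, given by Theorem 1, on which some $z_k$ is ambiguous for $\eta=G$.

Consider any configuration with the same data, and let $G'$ be its shared parameter. Some $z_k$ is not ambiguous for $G'$. For that candidate the summands agree up to order, and Assumption 2 forces the same order. The summands determine the shared parameter, so $G'=G$.

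No candidate is ambiguous for $G$. Hence the summands agree for every candidate, again in the same order. Finally, $\pi_{k,m}=\sum_yx_{m,k}(y)$. ∎

**Part (ii).** Let $\Phi$ be the polynomial map from $(G,z_1,\dots,z_{M+1})$ in the positive orthant to $(\gamma_1,\dots,\gamma_{M+1})$.

*Step 1: $d\Phi$ is injective at some point.* Split the jury into two blocks with at least $2r+1$ judges each. Let $a_m(y)$ be $\epsilon$ raised to the number of verdicts in the first block that differ from $m$. Define $b_m(y)$ likewise for the second block.

Then $a_lb_m=\epsilon^{\rho(\cdot,o_{lm})}$, where $o_{lm}$ equals $l$ on the first block and $m$ on the second. The $M^2$ balls $B(o_{lm})$ are disjoint. By Lemma 2, for small $\epsilon$,

$$\sum_{l,m}a_lb_m\mathcal P_r\quad\text{is a direct sum.}\tag{4}$$

Take $G_m\equiv1$. For $k\le M$, set $x_{m,k}=C_{km}a_m$, where $C$ is positive and invertible. Set $x_{m,M+1}=a_mb_m$.

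A vector in the kernel of $d\Phi$ consists of functions $g_m$ that vanish on $B(\mathbf1)$ and functions $q_{m,k}\in\mathcal P_r$, with

$$\sum_mx_{m,k}(g_m+q_{m,k})=0,\qquad k=1,\dots,M+1.$$

Since $C$ is invertible, the first $M$ equations give $a_mg_m=\sum_la_lf_{ml}$ for some $f_{ml}\in\mathcal P_r$. The last equation becomes

$$\sum_{l,m}a_lb_mf_{ml}+\sum_ma_mb_mq_{m,M+1}=0.$$

By (4), $f_{ml}=0$ for $l\ne m$. Hence $g_m=f_{mm}\in\mathcal P_r$. It vanishes on $B(\mathbf1)$, so $g_m=0$.

By (4), both $\sum_ma_m\mathcal P_r$ and $\sum_ma_mb_m\mathcal P_r$ are direct. So all $q_{m,k}$ vanish too.

*Step 2: $M+1$ generic candidates leave finitely many explanations.* The set $Z$ on which $d\Phi$ is not injective lies in a proper algebraic subset of the domain. Outside $Z$, the fibers of $\Phi$ are discrete. By (F3), $\Phi^{-1}(\Phi(Z))$ therefore has dimension at most $\dim Z$ and is null. For a point outside this set, the entire fiber avoids $Z$, so it is discrete and hence finite.

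*Step 3: one more candidate gives uniqueness.* Fix $k$ and choose $M+1$ other candidates. For almost every value of $G$ and of their parameters, only finitely many $G'$ explain their data. Since $J\ge J^*$, Lemma 3 and Theorem 1 show that almost every $z_k$ is ambiguous for none of these $G'$.

The sets involved are semialgebraic, so Fubini's theorem applies. Take the union of the resulting null sets over $k$. Outside it, any configuration with the same data has the same summands for every candidate. Assumption 2 fixes their order. ∎

### A.4 Proof for Theorem 3

Choose linearly independent positive probability vectors $\alpha_1,\dots,\alpha_M$ on $\{1,\dots,M\}$, with $\alpha_m(1)$ strictly decreasing in $m$. Put $a_m=\alpha_m^{\otimes J}$.

For positive functions $f_k(y_1)$ close to one, the numbers $Z_{km}=\sum_uf_k(u)\alpha_m(u)$ can be prescribed arbitrarily near one. Set $c_{k,m}=1/(MZ_{km})$. Choose the $f_k$ so that the matrix $c$ has full rank and $c_{1,1}/c_{1,2}\ne c_{2,1}/c_{2,2}$.

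For small $|\tau|$, define

$$x^\tau_{1,k}=c_{k,1}f_k(a_1+\tau a_2),\qquad x^\tau_{2,k}=(c_{k,2}-\tau c_{k,1})f_ka_2,\qquad x^\tau_{m,k}=c_{k,m}f_ka_m\quad(m\ge3).$$

These configurations satisfy both assumptions and all have the same data. Their expected scores are

$$\mu_k^\tau=\frac{M+1}2-\frac{\tau\,c_{k,1}}{M\,c_{k,2}}.$$

So $\tau$ and $-\tau$ give opposite strict orders of candidates 1 and 2. This holds for every $J$ and $K$.

We claim that under either hypothesis, the map from unnormalized parameters to data is a submersion at $\tau=0$.

- Suppose $K\le M$. Varying the values $G_m(y)$ at a single $y$ moves $(\gamma_k(y))_k$ through the column space of $[c_{k,m}f_k(y_1)]$. This space is $\mathbb R^K$.
- Suppose $J-\lceil J/M\rceil\le r$. Varying $z_k$ moves $\gamma_k$ through $f_k\sum_ma_m\mathcal P_r$. In the tensor basis generated by the $\alpha_l$, the space $a_m\mathcal P_r$ is spanned by the basis elements indexed by $B(m\mathbf1)$. Every word repeats some letter at least $\lceil J/M\rceil$ times, so these balls cover $\mathcal Y$.

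The map remains a submersion at $-\tau$ for small $\tau>0$. Hence each neighborhood of the configuration at $-\tau$ realizes all data near the common value. Every configuration sufficiently near the one at $\tau$ therefore has a rival with the opposite order. ∎

### A.5 Proof for Proposition 1

Let $\Pi=[\pi_{k,m}]_{1\le k,m\le M}$. For each $(u,v)$, the vectors $\gamma_k(u,v,\cdot)$, $k=1,\dots,M$, form a basis of $\mathbb R^M$. The data thus determine unique numbers $W(u,v,k)$ with

$$\gamma_0(u,v,\cdot)=\sum_kW(u,v,k)\,\gamma_k(u,v,\cdot).$$

Substituting $\theta_m=\sum_k(\Pi^{-1})_{mk}\gamma_k$ gives, for some $c_m>0$,

$$W(u,v,k)=\sum_mc_m\,e^{\beta_mu}\,e^{\beta'_mv}\,(\Pi^{-1})_{mk}.$$

Any configuration of the same form with the same data also has invertible $\Pi$, so it yields such a decomposition of $W$.

A sum of $M$ three-way product tensors with linearly independent factors in each mode has no other decomposition into $M$ product tensors (Kruskal, 1977). This applies here, because the first two factor matrices are invertible Vandermonde matrices up to scaling.

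The rows of $\Pi^{-1}$ are thus determined up to scale and order. They sum to one, which fixes the scale, and Assumption 2 fixes the order. This recovers $\Pi$, the $\theta_m$, and the functions $c_me^{\beta_mu+\beta'_mv}$. Together these determine $\pi_{0,m}\theta_{m,0}$. ∎

### A.6 Proof for Theorem 4

Write configurations in $\mathcal C(\omega)$ as $x_{m,k}=c_{k,m}\theta_me^{\omega p_{m,k}}$. Then $c_{k,m}=\pi_{k,m}(1+O(\omega))$.

**Part (i).** By Lemma 3, almost every $\theta$ satisfies (3) with $x_m=\theta_m$. Fix such a $\theta$.

*Step 1: a limiting model.* Let $V=\operatorname{span}(\theta_1,\dots,\theta_M)$ and $T=\sum_m\theta_m\mathcal P_r$. Decompose

$$\mathbb R^{\mathcal Y}=V\oplus V_1\oplus V_2,\qquad V\oplus V_1=T,$$

and let $P_0,P_1,P_2$ be the corresponding projections. Write $h^i=P_ih$, and define the magnification

$$\Lambda_\omega=P_0+\omega^{-1}P_1+\omega^{-2}P_2.$$

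For $p\in\mathcal P_r^0$ we have $h^0p\in T$. A Taylor expansion therefore gives, uniformly for bounded $(h,p)$,

$$\Lambda_\omega\big[(\Lambda_\omega^{-1}h)\,e^{\omega p}\big]\longrightarrow\Psi(h,p):=h+P_1(h^0p)+P_2\big(h^1p+\tfrac12h^0p^2\big).\tag{5}$$

The polynomial surfaces $\Psi(\theta_m,\cdot)$ are curved. Indeed, at $p=0$ their values and first derivatives are $\theta_m$ and $P_1(\theta_mq)$, which together span $T$. Their second derivatives are $P_2(\theta_mqf)$, which lie in $T$ only if $\theta_mqf\in T$. So (C1) and (C2) follow from (3).

Apply Lemma 1 with competing surfaces $\Psi(h_m,\cdot)$, where $\eta=(h_1,\dots,h_M)$ and $L=M^{J+1}$. Take $(\pi,p)$ outside the resulting null set. We may also assume that $\pi$ has rank $M$ and that the $\mu_k$ are distinct.

*Step 2: stability.* We claim that for each $\delta>0$ there are $\kappa,\omega_0>0$ such that, for $\omega<\omega_0$ and every configuration in $\mathcal C(\omega)$,

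$$\|\gamma'-\gamma\|_\infty\le\kappa\omega^2\quad\Longrightarrow\quad\|\pi'-\pi\|_\infty<\delta.\tag{6}$$

Here $\gamma$ denotes the data of $\xi_\omega$.

Suppose not. Then along some sequence $\omega\to0$ there are configurations with $\|\gamma'-\gamma\|_\infty=o(\omega^2)$ and $\|\pi'-\pi\|_\infty\ge\delta$. Pass to a subsequence on which $(c',\theta',p')\to(\bar c,\bar\theta,\bar p)$. Then

$$\sum_m\bar c_{k,m}\bar\theta_m=\sum_m\pi_{k,m}\theta_m\qquad\text{for all }k.\tag{7}$$

The right sides span a space of dimension $M$. So $\bar c$ has rank $M$, and the matrices $c'$ eventually have bounded left inverses.

We have $\gamma'_k\in V+O(\omega)$ and $\sum_mc'_{k,m}\theta'_m=\gamma'_k+O(\omega)$. Applying the left inverse gives $\theta'_m\in V+O(\omega)$, and hence $\theta'_mp'_{m,k}\in T+O(\omega)$. Also $\gamma'_k\in T+O(\omega^2)$, so

$$\sum_mc'_{k,m}\theta'_m=\gamma'_k-\omega\sum_mc'_{k,m}\theta'_mp'_{m,k}+O(\omega^2)\in T+O(\omega^2).$$

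Applying the left inverse again gives $\theta'_m\in T+O(\omega^2)$.

The vectors $\Lambda_\omega\theta'_m$ are therefore bounded. Along a further subsequence they converge to some $h_m$ with $h_m^0=\bar\theta_m$. Since $\Lambda_\omega(\gamma'_k-\gamma_k)\to0$, equation (5) yields

$$\sum_m\bar c_{k,m}\Psi(h_m,\bar p_{m,k})=\sum_m\pi_{k,m}\Psi(\theta_m,p_{m,k})\qquad\text{for all }k.$$

By Lemma 1, the summands agree up to order for some $k$. Apply $P_0$ to them. Both $\bar\theta_m$ and $\theta_m$ are probability vectors, so the $\bar\theta_m$ are a reordering of the $\theta_m$.

The $\bar\theta_m$ are weakly ordered by Assumption 2, and the $\theta_m$ are strictly ordered. Hence $\bar\theta_m=\theta_m$. Now (7) gives $\bar c=\pi$, so $\pi'\to\pi$. This contradiction proves (6).

*Step 3: sampling.* Choose $\delta$ small enough that $\|\pi'-\pi\|_\infty<\delta$ preserves the ranking. Let $\hat\gamma$ denote the empirical distributions. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$,

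$$\|\hat\gamma-\gamma\|_\infty\le\sqrt{\log(2KM^J/\alpha)/(2n)}.$$

The estimator satisfies $\|\gamma'-\gamma\|_\infty\le2\|\hat\gamma-\gamma\|_\infty+n^{-1/2}$. This is at most $\kappa\omega^2$ for the stated $n$ if $C$ is large enough, and (6) completes the proof. ∎

**Part (ii).** For $\tau>0$, keep the summands with $m\ge3$ and set

$$x'_{1,k}=c_{k,1}(\theta_1+\tau\theta_2)e^{\omega p_{1,k}},\qquad x'_{2,k}=(c_{k,2}-\tau c_{k,1})\,\theta_2\,e^{\omega p'_{2,k}},$$

where

$$p'_{2,k}=\frac{c_{k,2}\,p_{2,k}-\tau c_{k,1}\,p_{1,k}}{c_{k,2}-\tau c_{k,1}}.$$

The terms of orders zero and one in $\gamma'_k-\gamma_k$ cancel. So $\|\gamma'-\gamma\|_\infty=O(\omega^2)$, and this remains true after normalizing $\gamma'_k$. As $\omega\to0$, the new expected scores tend to $\mu_k-\tau\pi_{k,1}$.

Since $M\ge3$, some direction has $\mu_1=\mu_2$ and $\pi_{1,1}>\pi_{2,1}$. Fix $\tau$ small enough that, for all nearby directions and all small $\omega$, the new configuration belongs to $\mathcal C(\omega)$. Among these directions, those with

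$$0<\mu_1-\mu_2<\tau(\pi_{1,1}-\pi_{2,1})$$

form a nonempty open set. On this set, the new configuration reverses candidates 1 and 2 for all small $\omega$.

The entries of $\gamma$ and $\gamma'$ are bounded away from zero. The Kullback–Leibler divergence between the two laws of the sample is therefore $O(nK\omega^4)$. By Pinsker's inequality, their total variation distance is below $1/3$ when $n<c\,\omega^{-4}$ for a suitable $c>0$. A procedure that is correct with probability at least $2/3$ under both laws would force this distance to be at least $1/3$. ∎
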